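# A common Lyapunov function for finitely many coercive tame losses, and stability of clipped stochastic approximation without restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for stochastic approximation presuppose bounded iterates, and boundedness is usually enforced by projections or restarts. We show that neither is needed for gradient recursions driven by finitely many losses that are coercive, locally Lipschitz and tame (for instance semialgebraic). However steep or nonsmooth, such losses have a common Lyapunov function with quadratic growth and Lipschitz gradient. The iterates therefore stay in a deterministic compact set, for every noise sequence, if the $n$-th step has length $O(n^{-a})$ for some $a>0$, or if the AdaGrad-Norm stepsize is used. No ergodicity, growth condition or small initial stepsize is required, and the result fails for $a=0$. With Robbins–Monro stepsizes, almost sure convergence to the stationary set follows in two cases: controlled Markov noise, under local regularity, irreducibility and a Sard-type Lyapunov condition; and nonsmooth losses sampled independently. For unbiased noise obeying moment conditions, stability holds when only the mean loss is tame and coercive.

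**Key words.** Stochastic approximation, stability, state-dependent noise, gradient clipping, o-minimal structure, Lipschitz stratification.

**AMS subject classifications.** 62L20, 90C15, 14P10, 93D30

## 1. Introduction

The Robbins–Monro recursion
$$\theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n)\tag{1.1}$$
seeks the zeros of a mean field $h$ from noisy evaluations. Its behaviour is well understood on the event that $(\theta_n)$ is bounded. Proving boundedness is hard when $H$ grows quickly, and when the noise is a Markov chain whose mixing deteriorates as $|\theta|\to\infty$.

Andrieu, Moulines and Priouret [1], extending [7], obtained stability from local assumptions by modifying the algorithm. They restart it whenever the iterate leaves an expanding compact set, or an increment exceeds a threshold $\epsilon_n$. They also point out the lack of general results for the recursion without such devices.

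The criteria found since then are global or require small steps.

- The Borkar–Meyn method [6] needs a Lipschitz field. Its Markovian versions need an uncontrolled chain [19] or ergodicity that is uniform in $\theta$ [5].
- Degenerating ergodicity has been handled by small gains [27] or by joint drift conditions [2].
- For stochastic gradients, [15] assumes a globally Lipschitz gradient.
- For tame losses, the convergence theorems of [9, 4] assume bounded iterates. The closest stability results [16, 26] treat coercive nonsmooth objectives, with stepsizes below a threshold that depends on the objective and the initial point.

We show that, for a large class of gradient recursions, the threshold $\epsilon_n$ alone gives stability, if it is used to shorten the step. Suppose that the noise selects one of finitely many losses $f_1,\dots,f_k$, each coercive, locally Lipschitz and tame. Then there is a single function of quadratic growth, with Lipschitz gradient, that decreases far from the origin along every subgradient step of length at most $|\theta|^{-a}$, on any of the losses (Proposition 3.2). Stability becomes a deterministic fact, valid for every noise sequence (Theorem 3.3). The hypotheses can often be read off the formula: they hold for any nonnegative, locally Lipschitz, semialgebraic loss with a ridge penalty.

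The usual Lyapunov functions do not give this. For $f(s,t)=s^2+(t-s^2)^2$, the gradient is not Lipschitz, and $\langle\theta,\nabla f(\theta)\rangle<0$ at arbitrarily distant points. With several losses, a step on one may increase the others. We construct the function from an asymptotic Euler identity for tame functions (Theorem 3.1), which appears to be new.

The construction uses several earlier ideas. Finding vector fields by curve selection goes back to Milnor [21], and our admissible velocities imitate Glaeser's refinements [13]. Derivative estimates along Lipschitz stratified fields are due to Parusiński [23]. Functions with gradients tangent to a stratification were built in [12]. Lipschitz stratifications were applied to subgradient sequences in bounded sets in [18, 8].

Section 2 describes the algorithm and Section 3 proves deterministic stability. Section 4 treats random noise, and Section 5 gives counterexamples. Sections 6 and 7 contain applications. Theorem 3.1 is proved in Appendix A. Our results concern gradient recursions on $\mathbb R^d$; they do not cover the two particular algorithms studied as examples in [1].

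## 2. Setting and algorithm description

Fix a polynomially bounded o-minimal structure on $\mathbb R$ [11], and call its sets and maps *tame*. The semialgebraic sets and the globally subanalytic sets are examples. A function is *coercive* if it tends to $+\infty$ at infinity. We write $C^{1,1}$ for the functions with globally Lipschitz gradient, and $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$.

Let $f$ be tame and locally Lipschitz. A *generalized gradient* of $f$ is a tame, locally bounded set-valued map $D$, with closed graph and nonempty convex values, that satisfies the chain rule
$$\tfrac{d}{dt}f(\alpha(t))=\langle g,\alpha'(t)\rangle\quad\text{for all }g\in D(\alpha(t)),\text{ for almost every }t,$$
along every absolutely continuous curve $\alpha$. These are the tame convex-valued conservative fields of [4]. They include the Clarke subdifferential $\partial f$, and they accommodate the output of backpropagation. By [4, Corollary 1 and Theorem 4]:

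**(G)** One has $\partial f\subset D$. Moreover, $\mathbb R^d$ has a finite partition into tame $C^2$ manifolds $Z$ such that, for $\theta\in Z$, any two elements of $D(\theta)$ differ by a vector normal to $Z$.

A tame locally bounded map has polynomial growth. This applies to $f$ and $D$, and to $1/f$ when $f>0$.

Let $\mathsf X=\{1,\dots,k\}$. Our main assumption is the following.

**(A1)** For each $i\in\mathsf X$, $f_i:\mathbb R^d\to\mathbb R$ is locally Lipschitz, tame and coercive. The field $H$ is measurable, and $-H(\theta,i)\in D_i(\theta)$ for a generalized gradient $D_i$ of $f_i$.

Adding a constant, we assume $f_i\ge1$. Let $(\gamma_n)$ and $(\epsilon_n)$ be positive sequences, and let $\theta_0$ be deterministic.

**Algorithm 1 (clipped increments).** For $n\ge1$:

1. Obtain $X_n\in\mathsf X$ and compute $H_n=H(\theta_{n-1},X_n)$.
2. Set $\rho_n=\min(\gamma_n,\epsilon_n/|H_n|)$.
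3. Set $\theta_n=\theta_{n-1}+\rho_nH_n$.

We also consider the AdaGrad-Norm rule [25], with arbitrary $c,B_0>0$:
$$\rho_n=cB_n^{-1/2},\qquad B_n=B_{n-1}+|H_n|^2.\tag{2.1}$$

## 3. A common Lyapunov function and the deterministic stability result

A homogeneous function of degree $\beta$ satisfies $\langle\theta,\nabla f\rangle=\beta f$. Near infinity, every positive tame function approximately satisfies such an identity, once $\theta$ is replaced by a suitable gradient field and $\beta$ is allowed to vary. For $|\theta|\geq2$, $s\ge0$ and an integer $N\geq 1$, put
$$\beta_f(\theta)=\frac{\log f(\theta)}{\log|\theta|},\qquad b(\theta,s)=\frac{\log(s+|\theta|^{-N})}{\log|\theta|}.$$

**Theorem 3.1.** *Let $f_1,\dots,f_k:\mathbb R^d\to(0,\infty)$ be locally Lipschitz and tame, with generalized gradients $D_i$. There is $N\ge1$ such that, for every $\varepsilon>0$, there are $R$ and $V\in C^{1,1}(\mathbb R^d)$ with the following property. If $|\theta|\ge R$ and $|\Delta|\le|\theta|/2$, then*
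$$\big|\nabla V(\theta+\Delta)-\zeta-b(\theta,|\Delta|)\Delta\big|\le\varepsilon|\Delta|\tag{3.1}$$
*for some vector $\zeta$ satisfying, for all $i$ and all $g\in D_i(\theta)$,*
$$|\zeta-\theta|\le\varepsilon|\theta|,\qquad|\langle\zeta,g\rangle-\beta_{f_i}(\theta)f_i(\theta)|\le\varepsilon f_i(\theta).\tag{3.2}$$

The proof is in Appendix A. For $\Delta=0$, the theorem says that $\nabla V(\theta)$ itself satisfies (3.2). For polynomially small $\Delta$, the coefficient $b$ is negative, so the second-order term of a short step helps the descent.

**Proposition 3.2.** *Assume (A1) and let $a\in(0,1]$. There are a function $w\geq0$ with $L$-Lipschitz gradient and constants $C,R,\mu>0$ such that, for all $\theta$, all $i$ and all $g\in D_i(\theta)$:*

1. *$|\theta|^2/C-C\le w(\theta)\le C(1+|\theta|^2)$.*
2. *$\langle\nabla w(\theta),g\rangle\ge\mu f_i(\theta)\,I\{|\theta|\ge R\}$.*
3. *If $|\theta|\ge R$, $\rho\ge0$ and $\rho|g|\le|\theta|^{-a}$, then $w(\theta-\rho g)\le w(\theta)-\mu\rho f_i(\theta)$.*

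*Proof.* The function $t\mapsto\min_i\min_{|\theta|=t}f_i(\theta)$ is tame and tends to infinity. It therefore grows like a positive power of $t$, and $\beta_{f_i}(\theta)\ge2\mu$ for some $\mu>0$ and all large $\theta$. Apply Theorem 3.1 with $\varepsilon=\min(\mu,a/2)$. For large $\theta$, every $\zeta$ in (3.2) satisfies $\langle\zeta,g\rangle\ge\mu f_i(\theta)$ and $\langle\zeta,\theta\rangle\ge|\theta|^2/2$. In particular $V$ grows quadratically.

Let $\Delta=-\rho g$ with $|\Delta|\le|\theta|^{-a}$, and let $\tau\in[0,1]$. For large $\theta$ we have $b(\theta,\tau|\Delta|)\le-a/2$, so (3.1) gives
$$\langle\nabla V(\theta+\tau\Delta),\Delta\rangle\le-\mu\rho f_i(\theta)+\tau(\varepsilon-a/2)|\Delta|^2\le-\mu\rho f_i(\theta).$$
Integrating in $\tau$ proves item 3 for $V$.

Finally set $w=\Psi\circ V$, where $\Psi$ is smooth and convex, vanishes on $(-\infty,M]$, and has slope one on $[M+1,\infty)$. For large $M$, the gradient of $w$ vanishes on the ball where the preceding estimates may fail. Outside a larger ball, $w-V$ is constant. ∎

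**Theorem 3.3.** *Assume (A1), fix $\theta_0$, and consider the sequences*
$$\theta_n=\theta_{n-1}+\rho_nH_n,\qquad H_n=H(\theta_{n-1},X_n),$$
*where $X_n\in\mathsf X$ and $\rho_n\ge0$ are arbitrary. For a constant $C$ depending only on the pairs $(f_i,D_i)$,*
$$|\theta_n|^2\le C\Big(1+|\theta_0|^2+\sum_{l\le n}|\theta_l-\theta_{l-1}|^2\Big).\tag{3.3}$$
*Moreover, under each of the following conditions, all these sequences stay in one compact set.*

- *(a) $\rho_n|H_n|\le cn^{-a}$ for all $n$, where $c,a>0$ are fixed.*
- *(b) $\rho_n$ is given by (2.1).*
- *(c) $\rho_n\le\gamma_n$ for a fixed sequence with $\sum\gamma_n^2<\infty$, and $|H(\theta,i)|^2\le c(1+|\theta|^2+f_i(\theta))$ for all $\theta,i$.*

*Proof.* By item 2 of Proposition 3.2,
$$w(\theta_n)\le w(\theta_{n-1})-\mu\rho_nf_{X_n}(\theta_{n-1})I\{|\theta_{n-1}|\ge R\}+\tfrac L2\rho_n^2|H_n|^2.\tag{3.4}$$
Summation and item 1 give (3.3).

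In cases (a) and (b), all steps have length at most $c$. Suppose that, from some index $n_0$ on, $w$ does not increase at any step starting outside the ball of radius $R$. Then
$$w(\theta_n)\le\max\Big(w(\theta_{n_0}),\max_{|\theta|\le R+c}w(\theta)\Big),\qquad n\ge n_0.\tag{3.5}$$

(a) We may assume $a\le1$. Since $|\theta_{n-1}|\le|\theta_0|+cn$, we have $cn^{-a}\le|\theta_{n-1}|^{-a/2}$ beyond an index $n_0$ that is the same for all sequences. Item 3, applied with exponent $a/2$, gives (3.5).

(b) We have $\sum_{l\le n}\rho_l^2|H_l|^2\le c^2\log(B_n/B_0)$. By (3.3) and polynomial growth, $|\theta_n|$ and $|H_{n+1}|$ are bounded by a fixed polynomial in $\log(B_n/B_0)$. Hence there is a fixed $B^*$ such that $B_n\ge B^*$ implies $\rho_{n+1}|H_{n+1}|^2\le2\mu/L$.

The iterates are uniformly bounded as long as $B_n<B^*$, and for one further step. From then on, (3.4) gives (3.5).

(c) Once $Lc\gamma_n\le2\mu$, inequality (3.4) gives $w(\theta_n)\le(1+C\gamma_n^2)w(\theta_{n-1})+C\gamma_n^2$. The finitely many earlier iterates are uniformly bounded because $H$ is locally bounded. ∎

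Case (c) covers the unmodified recursion (1.1). Cases (a) and (b) impose no growth condition.

## 4. Random noise: stability and convergence

### 4.1. A general convergence result

We use the following stepsize condition.

**(A2)** The sequence $(\gamma_n)$ is nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Moreover $\gamma_n/\epsilon_n\to0$, and $\epsilon_n=O(n^{-a})$ for some $a>0$.

The choice $\epsilon_n=n^{-1/2}$ always works, because $n\gamma_n^2\to0$. For controlled Markov noise we assume:

**(A3)** Given the past, $X_n$ has law $P_{\theta_{n-1}}(X_{n-1},\cdot)$. Each $P_\theta$ is irreducible, and $P_\theta$ and $H(\theta,i)$ are locally Lipschitz in $\theta$.

Let $\pi_\theta$ be the invariant law of $P_\theta$, and let $h(\theta)=\sum_i\pi_\theta(i)H(\theta,i)$.

**(A4)** There is a $C^1$ function $J$ with $\langle\nabla J,h\rangle\le0$ such that $J(\mathcal L)$ has empty interior, where $\mathcal L=\{\langle\nabla J,h\rangle=0\}$.

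**Theorem 4.1.** *Assume (A1) and (A2). Whatever the law of $(X_n)$, Algorithm 1 stays in a deterministic compact set and coincides with (1.1) after a deterministic time. In addition:*

1. *Under (A3) and (A4), $\operatorname{dist}(\theta_n,\mathcal L)\to0$ almost surely.*
2. *Suppose instead that the $X_n$ are independent with law $\pi$. Put $J=\sum\pi(i)f_i$ and $D=\sum\pi(i)D_i$. Then, almost surely, $J(\theta_n)$ converges and every limit point $\theta$ satisfies $0\in D(\theta)$.*

*Proof.* Theorem 3.3(a) gives the compact set. The field $H$ is bounded on it and $\gamma_n/\epsilon_n\to0$, so $\rho_n=\gamma_n$ beyond a deterministic index.

For item 1 we use the decomposition of [3]. Since $\mathsf X$ is finite, the Poisson equation $g_\theta-P_\theta g_\theta=H(\theta,\cdot)-h(\theta)$ has a solution that is locally Lipschitz in $\theta$. With $r_\theta=P_\theta g_\theta$, the noise $H_n-h(\theta_{n-1})$ equals
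$$[g_{\theta_{n-1}}(X_n)-r_{\theta_{n-1}}(X_{n-1})]+[r_{\theta_{n-1}}(X_{n-1})-r_{\theta_n}(X_n)]+[r_{\theta_n}(X_n)-r_{\theta_{n-1}}(X_n)].$$
The first bracket is a bounded martingale difference, the second telescopes, and the third is $O(\gamma_n)$. Thus $\sum\gamma_n(H_n-h(\theta_{n-1}))$ converges almost surely. By [10, Theorem 2], a bounded recursion with this property, a continuous mean field and (A4) approaches $\mathcal L$.

In item 2 the noise is a bounded martingale difference, so the same series converges. The map $D$ is a generalized gradient of $J$. Hence $J$ decreases along the solutions of $\dot\theta\in-D(\theta)$, strictly so from any noncritical point, and it has finitely many $D$-critical values [4, Theorem 5]. Together with boundedness, these are the hypotheses of [9, Theorem 3.2], which gives the conclusion. ∎

### 4.2. When only the mean loss is coercive

For unbiased noise, the sample space may be infinite and the individual losses need not be coercive.

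**Theorem 4.2.** *Let $J\geq1$ be locally Lipschitz, tame and coercive, with generalized gradient $D$. Let $\theta_n=\theta_{n-1}+\rho_nH_n$ be adapted to a filtration $(\mathcal F_n)$, with $H_n$ adapted, and write $\mathbb E_n=\mathbb E[\cdot\mid\mathcal F_{n-1}]$. Suppose that $-\mathbb E_nH_n\in D(\theta_{n-1})$. Then $\sup_n|\theta_n|<\infty$ almost surely in each of the following cases, where $\kappa$ is a constant.*

1. *$\rho_n=\gamma_n$ is deterministic, $\sum\gamma_n^2<\infty$, and $\mathbb E_n|H_n|^2\le\kappa(1+|\theta_{n-1}|^2+J(\theta_{n-1}))$.*
2. *$\rho_n$ is given by (2.1), and $|H_n|^2\le\kappa\,\mathbb E_n|H_n|^2\le\kappa^2\langle\theta_{n-1}\rangle^\kappa$.*

The moment condition of item 2 holds for independent sampling from finitely many locally Lipschitz tame losses, of any growth.

*Proof.* Take $w$ from Proposition 3.2 for the single loss $J$. In case 1, the argument of Theorem 3.3(c) gives
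$$\mathbb E_nw(\theta_n)\le(1+C\gamma_n^2)w(\theta_{n-1})+C\gamma_n^2$$
for large $n$. The Robbins–Siegmund theorem [24] concludes.

In case 2 we use a predictable surrogate stepsize, as in [25]. Put $\Delta_n=\theta_n-\theta_{n-1}$ and
$$\Gamma_n^2=\kappa\mathbb E_n|H_n|^2,\quad q_n=\frac{\Gamma_n^2}{B_{n-1}+\Gamma_n^2},\quad y_n=\frac{|H_n|^2}{B_n},\quad\bar\rho_n=\frac c{(B_{n-1}+\Gamma_n^2)^{1/2}}.$$
Then $|\Delta_n|^2=c^2y_n$, $y_n\le q_n\le1$, $\mathbb E_ny_n\ge q_n/\kappa$, and $0\le\rho_n-\bar\rho_n\le q_n\rho_n$. Consequently
$$\mathbb E_n\Delta_n=\bar\rho_n\mathbb E_nH_n+O(q_n^{3/2}).\tag{4.1}$$

*A logarithmic bound.* The function $v=\sqrt{1+w}$ is comparable to $\langle\theta\rangle$. It has bounded gradient, and $\|\nabla^2v\|\le C/v$ almost everywhere. Its increment $v(\theta_n)-v(\theta_{n-1})$ is $O(\sqrt{y_n})$, and by (4.1) has conditional mean at most $Cq_n$. Since $B_{n-1}/B_n=1-y_n$, the process $Z_n=e^{\lambda v(\theta_n)}/B_n$ satisfies, for small $\lambda>0$,
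$$\mathbb E_n[Z_n/Z_{n-1}]\le1+C\lambda q_n-q_n/(2\kappa)\le1.$$
It is a positive supermartingale. Hence $v(\theta_n)-\lambda^{-1}\log B_n$ is almost surely bounded above.

*A summable error.* We have $B_{n-1}^{-1/4}-B_n^{-1/4}\ge y_nB_{n-1}^{-1/4}/4$, so $\sum q_nB_{n-1}^{-1/4}$ has finite expectation. Also $q_n^{1/2}\le\Gamma_nB_{n-1}^{-1/2}$. With the logarithmic bound, this yields
$$\sum_nv(\theta_{n-1})^Kq_n^{3/2}<\infty\quad\text{almost surely, for every }K.\tag{4.2}$$

*Boundedness.* Choose $M$ so that $v\ge M$ implies $|\theta|\ge R$. Put $t=(v-M)_+$ and $U=t^3$, so that $\|\nabla^2U\|\le Ct$. Evaluating $t$ and $v$ at $\theta_{n-1}$, we obtain
$$\mathbb E_nU(\theta_n)-U(\theta_{n-1})\le-\mu\bar\rho_nt^2/v+Ctq_n+C(1+t^2)q_n^{3/2}.$$
The first two terms add up to at most $Cvq_n^2/\bar\rho_n=Cv\Gamma_nq_n^{3/2}/c$. The right side is therefore at most $Cv^Kq_n^{3/2}$ for some $K$. By (4.2) and [24], $U(\theta_n)$ converges almost surely. ∎

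## 5. The assumptions cannot be dropped

Each example violates one hypothesis of Theorem 3.3(a) and has unbounded iterates.

**The exponent $a>0$.** Let $f(s,t)=s^2+t^2+s^4|s^2t^2-s^2+1|$. At a point of the curve $t^2=1-s^{-2}$ with $s\ge2$, the vector $2(s^3-s,\,-t(1+s^6))$ is minus a Clarke subgradient. The ray in this direction meets the opposite branch of the curve within distance $3$, and $s$ increases by at least $s^{-3}/2$. Repeating this step gives $s\to\infty$ with bounded increments.

**Tameness.** Let $f_i(\theta)=\langle\theta\rangle+3\cos(\theta+2\pi i/3)$ on $\mathbb R$, for $i=1,2,3$. At every point some $f_i'$ is at most $-1/2$. Selecting that loss, with $\rho_n=1/n$, sends $\theta_n$ to infinity.

**Finiteness of $\mathsf X$.** Let $f_x(\theta)=\theta^2+\theta^4(x\theta-1)^2$ for $x\in[0,1]$. At $x=3/(4\theta)$ the derivative is $2\theta-\theta^3/8$, which is negative for $\theta>4$. Steps of length $1/n$ then diverge.

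**Coercivity of each loss.** Let $f_x(\theta)=\langle\theta\rangle+2x\theta$ for $x=\pm1$, and let $P_\theta$ change the sign with probability $e^{-\theta^2}/2$. The mean loss $\langle\theta\rangle$ is coercive. Start from $\theta_0=0$ and $X_0=-1$, with $\rho_n=n^{-2/3}$. Until the first sign change, $\theta_n\ge n^{1/3}$. With positive probability no change ever occurs.

## 6. Estimation in latent variable models by MCMC

Consider observations $y$, a latent variable $i$ in a finite set, and a prior on $\theta\in\mathbb R^d$. Write the joint density as $e^{-f_i(\theta)}$, and suppose that each $f_i$ is a coercive polynomial. This covers mixtures, hidden Markov models and hidden Potts models with a fixed positive label law, Gaussian errors of known variance, means polynomial in $\theta$, and a Gaussian prior.

Let $P_\theta$ be a random-scan Gibbs kernel for $\pi_\theta(i)\propto e^{-f_i(\theta)}$, and take $H(\theta,i)=-\nabla f_i(\theta)$. Then $h=-\nabla J$, where $J=-\log\sum_ie^{-f_i}$ is the negative log posterior up to a constant. Assumptions (A1) and (A3) hold, and (A4) follows from Sard's theorem.

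Under (A2), Algorithm 1 with one Gibbs update per iteration therefore converges almost surely to the stationary set of the posterior, from every initial point. No estimate of the spectral gap is needed, although the gap may decay exponentially in a power of $|\theta|$.

## 7. Neural networks and ARMA models

Consider a network assembled from locally Lipschitz semialgebraic operations. Examples are products, ReLU, max pooling, skip connections and regularized normalization layers; depth and weight sharing are unrestricted. Let $\mathsf X$ index the minibatches of a finite data set. With squared or hinge loss and a penalty $\lambda|\theta|^2$, $\lambda>0$, assumption (A1) holds. So does it for the ridge-penalized residual sum of squares of an ARMA model on finitely many blocks of data, without any invertibility constraint.

The cross-entropy loss is not tame, but Theorem 3.1 still applies to its arguments. Let
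$$f(\theta)=\log\Big(1+\sum_le^{z_l(\theta)}\Big)+\lambda|\theta|^2,$$
where the $z_l$ are locally Lipschitz tame differences of logits. Backpropagation returns $g=\sum_lp_lg_l+2\lambda\theta$, where $g_l$ belongs to a generalized gradient of $z_l$ and $0\le p_l\le\min(1,e^{z_l})$.

Apply Theorem 3.1, with $\varepsilon\le1/4$, to the positive functions $z_l+\sqrt{1+z_l^2}$ for all data points. It gives
$$\langle\zeta,g_l\rangle\ge\sqrt{1+z_l^2}\,\Big(\frac{\operatorname{arsinh}z_l}{\log|\theta|}-\varepsilon\Big).$$
Thus $p_l\langle\zeta,g_l\rangle$ is nonnegative if $z_l\ge|\theta|^\varepsilon$, and at least $-C|\theta|^\varepsilon$ otherwise. Hence $\langle\zeta,g\rangle\ge\lambda|\theta|^2$ for large $\theta$, and the same holds for minibatch averages.

Proposition 3.2 follows with $1$ in place of $\mu f_i$. This is all that cases (a) and (b) of Theorem 3.3 use, besides polynomial growth. Clipped stochastic gradient descent and AdaGrad-Norm are therefore bounded for these models too, in any order of presentation of the data.

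## Appendix A. Proof of Theorem 3.1

The vector $\zeta$ is modelled on the velocity $t\alpha'(t)$ of a tame curve going to infinity. Along such a curve every positive tame function behaves like a power, so Euler's identity holds asymptotically. We construct a gradient field that agrees with all these velocities, up to errors that the losses cannot detect.

Fix $\varepsilon\in(0,1]$. The constants $C$ and those in $O(\cdot)$ depend neither on $\varepsilon$ nor on the points. The meaning of "large" may depend on $\varepsilon$.

### A.1. Results from tame geometry

**(T1)** [11, 20] Tame sets are stable under first-order definitions, and tame subsets of $\mathbb R$ are finite unions of points and intervals. A tame family of nonempty sets has a tame selection. A tame $C^1$ manifold is $C^2$ outside a closed tame subset of smaller dimension. A tame curve $z(t)$ is $C^1$ for large $t$. If it is not eventually zero, there are $c>0$ and $\beta\in\mathbb R$ with
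$$|z(t)|\sim ct^\beta,\qquad tz'(t)=\beta z(t)+o(|z(t)|).\tag{A.1}$$
In particular $tz'(t)\to0$ if $z$ is bounded.

**(T2)** [17] Every tame set is a finite disjoint union of tame *quasiconvex* sets. In such a set, any two points $y,y'$ are joined by a path of length at most $C|y-y'|$.

**(T3)** Every closed tame set $S$, bounded or not, has a tame Lipschitz stratification [14, Theorem 1]. We use Parusiński's equivalent formulation [22, Proposition 1.5], for a set $S$ of dimension $d$ that has an isolated point.

There are closed tame sets $\emptyset\ne S^0\subset\dots\subset S^d=S$, such that $S^0$ is finite and each $S^j\setminus S^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Let $T_x$ be the tangent space at $x$ of the manifold containing $x$, with $T_x=\{0\}$ on $S^0$. If $S^{j-1}\subset W\subset S^j$, every $L$-Lipschitz field $u$ on $W$ with $u(x)\in T_x$ extends to a $CL$-Lipschitz field on $S^j$ with the same property.

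A *tangent field* will mean a Lipschitz field on the ambient space with $u(x)\in T_x$ for all $x\in S$. Apply (T3) to $W=S^{j-1}\cup\{p\}$, then to the higher skeleta, and extend by Kirszbraun's theorem. This gives:

**(L)** If $j\geq1$, $p\in S^j\setminus S^{j-1}$ and $v\in T_p$, there is a tangent field $u$ with $u(p)=v$ and $\operatorname{Lip}u\le C|v|/\operatorname{dist}(p,S^{j-1})$.

Let $\Pi_p$ be the orthogonal projection onto $T_p$, and $\Pi_p^\perp=I-\Pi_p$. Call $p$ *regular* if its manifold is $C^2$ near $p$, and let $\mathrm{II}_p$ be the second fundamental form there. For a tangent field $u$ and $p'\to p$ in that manifold,
$$\Pi_p^\perp(u(p')-u(p))=\mathrm{II}_p(u(p),\Pi_p(p'-p))+o(|p'-p|).$$
Therefore
$$\|\mathrm{II}_p(u(p),\cdot)\|\le\operatorname{Lip}u.\tag{A.2}$$

### A.2. The set to be stratified

Choose $K_0$ such that $|g|\le\langle\theta\rangle^{K_0}f_i(\theta)$ for large $\theta$, all $i$ and all $g\in D_i(\theta)$. For each manifold $Z$ in the partitions (G), append to the list $(f_i)$ the function
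$$\psi_Z(\theta)=1+\langle\theta\rangle^{K_0}\operatorname{dist}(\theta,Z),$$
with its Clarke subdifferential. We still write $k$ for the length of the list.

Choose $K$ such that each $\phi_i=\langle\theta\rangle^{-K}f_i$ is bounded and globally Lipschitz. Then choose $N$ such that, for large $\theta$,
$$\phi_i(\theta)\ge|\theta|^{-N},\qquad|g|\le|\theta|^Nf_i(\theta)\quad\text{for }g\in D_i(\theta).\tag{A.3}$$

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Let $S\subset\mathbb R^d\times\mathbb R^k$ be the union of the plane $\mathbb R^d\times\{0\}$, the graphs $\{(\theta,\phi_i(\theta)e_i)\}$, and the point $(0,-e_1)$. These sets are closed and pairwise disjoint. Stratify $S$ by (T3). We work in $\mathbb R^{d+k}$, where $b(x,s)$ is defined by the same formula as before.

### A.3. Admissible velocities

On $\{|x|\ge2,\ 0\le s\le|x|/2\}$ we have $-N\le b\le1$. Rounding $b$ down to a multiple of $1/q$, for a large integer $q$, gives a semialgebraic function $b_\varepsilon$ with $|b_\varepsilon-b|\le\varepsilon/2$.

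For $|x|\geq2$, let $I_0(x)$ be the set of vectors $\xi$ such that:

- $|\xi-x|\le\varepsilon|x|$;
- $\xi\in T_x$, if $x\in S$;
- $\|\mathrm{II}_x(\xi,\cdot)\|\le\varepsilon$, if $x$ is a regular point of $S$.

For $|x|\ge2^{m+1}$, let $I_m(x)$ consist of those $\xi\in I_{m-1}(x)$ with the following property. For every $p$ with $|x-p|\le|x|/2$, there is $\xi'\in I_{m-1}(p)$ such that
$$|\xi-\xi'-b_\varepsilon(x,|x-p|)(x-p)|\le\varepsilon(|x-p|+|x|^{-N}).\tag{A.4}$$
These families are tame. Inequality (A.4) implies the same inequality with $b$ in place of $b_\varepsilon$ and $2\varepsilon$ on the right.

**Lemma A.1.** *For every $m$, the set $I_m(x)$ is nonempty for all large $x$.*

*Proof.* Call a tame curve $\alpha$ *escaping* if $|\alpha(t)|/t$ has a finite positive limit. By (T1), every unbounded tame set contains such a curve. It therefore suffices to show that $t\alpha'(t)\in I_m(\alpha(t))$ for large $t$, for every escaping curve. We use induction on $m$.

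For $m=0$, the first condition follows from (A.1). The curve eventually lies outside $S$ or in a single $S^j\setminus S^{j-1}$, which gives the second. The third holds because $\Pi_{\alpha(t)}$ is tame and bounded, so that $t\frac d{dt}\Pi_{\alpha(t)}\to0$.

Suppose the claim holds for $m-1$ and fails for $m$. It then fails for all large $t$, and there is a tame choice $p(t)$ of a point for which no $\xi'$ satisfies (A.4). The curve $p$ is escaping, so $\xi'=tp'(t)\in I_{m-1}(p(t))$ for large $t$.

Put $z=\alpha-p$. If $z$ is eventually zero, (A.4) holds. Otherwise let $\beta$ be its exponent in (A.1). If $\beta\ge-N$, then $b(\alpha,|z|)\to\beta$, and the left side of (A.4) is at most $(\varepsilon/2+o(1))|z|$. If $\beta<-N$, the left side is $o(|\alpha|^{-N})$. In every case (A.4) holds for large $t$, a contradiction. ∎

### A.4. Tubes

Using (T2), split the manifolds $S^j\setminus S^{j-1}$, $j\ge1$, into quasiconvex sets $Y_1,\dots,Y_M$, listed by nondecreasing $j$. Put
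$$\delta_m(x)=\operatorname{dist}(x,\,S^0\cup Y_1\cup\dots\cup Y_m)+|x|^{-N}.$$
For large $x$ these functions are $2$-Lipschitz and at most $2|x|$. Also $\delta_0(x)\ge|x|/2$.

Fix $m\geq1$, with $Y_m\subset\Sigma=S^j\setminus S^{j-1}$. Write $\delta=\delta_{m-1}$ and $\delta'=\delta_m$.

**Lemma A.2.** *There is $\eta\in(0,1/8)$, independent of $\varepsilon$, with the following property. On $\Omega=\{x\text{ large}:\delta'(x)<\eta\delta(x)\}$ there is a locally $2$-Lipschitz map $p:\Omega\to\Sigma$, which is locally the nearest-point projection onto an open piece of $\Sigma$. It satisfies*
$$x-p(x)\perp T_{p(x)},\qquad|x-p(x)|+|x|^{-N}\le\delta'(x),\qquad\operatorname{dist}(p(x),S^{j-1})\ge\delta(x)/2.$$
*For almost every $x\in\Omega$, the point $p(x)$ is regular, and $\|\mathrm{II}_{p(x)}\|\le C/\delta(x)$ with $C\eta\le1/2$.*

*Proof.* By (L), for $y,y'\in\Sigma$,
$$\|\Pi_y-\Pi_{y'}\|\le C|y-y'|/\operatorname{dist}(y,S^{j-1}).$$
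Let $x\in\Omega$ and $\delta=\delta(x)$. Then $\delta'(x)=\operatorname{dist}(x,Y_m)+|x|^{-N}$ and $\operatorname{dist}(x,S^{j-1})\ge(1-\eta)\delta$. So $\Sigma$ is relatively closed in $B(x,\delta/2)$, and $\Pi$ is $C/\delta$-Lipschitz on $\Sigma$ in this ball.

Choose $y_x\in Y_m\cap B(x,\eta\delta)$. Consider the cylinder centred at $y_x$ formed by the product of the balls of radius $c\delta$ in $T_{y_x}$ and $T_{y_x}^\perp$. Let $\Sigma_x$ be the component of $y_x$ in the intersection of $\Sigma$ with this cylinder.

For a small fixed $c$, the set $\Sigma_x$ is a graph over the whole ball of $T_{y_x}$, with slope at most $1/10$ and $C/\delta$-Lipschitz derivative. Indeed, the projection onto $T_{y_x}$ is a local diffeomorphism, and radial segments lift by closedness and the slope bound. If $\eta$ is small compared with $c$, the nearest-point projection onto this graph is single-valued, normal and $2$-Lipschitz on $B(x,\eta\delta)$. Let $p(x)$ be the projection of $x$.

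By quasiconvexity, for small $\eta$, every point of $Y_m\cap B(x,3\eta\delta)$ belongs to $\Sigma_x$. This gives $|x-p(x)|\le\operatorname{dist}(x,Y_m)$, and hence the stated distance bounds.

It also shows that $y_z\in\Sigma_x$ for $z\in\Omega\cap B(x,\eta\delta)$. The graphs $\Sigma_x$ and $\Sigma_z$ then coincide in $B(z,\eta\delta(z))$. Indeed, a point of either graph in this ball is joined to $y_z$, within that graph, by a path of length $O(\eta\delta)$, and this path stays in both cylinders. Thus $p$ is locally the projection onto one graph.

Finally, the nonregular points of $\Sigma$ form a tame set of dimension less than $j$. The union of the normal spaces of $\Sigma$ at these points has dimension less than $d+k$, so it is Lebesgue null. ∎

### A.5. Construction of the potential

**Lemma A.3.** *For each $m\le M$ there is $V\in C^{1,1}(\mathbb R^{d+k})$ with the following property. For all large $x$ and all $\xi\in I_m(x)$, there is a tangent field $u$ such that*
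$$\nabla V(x)=\xi+u(x)+O(\varepsilon\delta_m(x)),\qquad\operatorname{Lip}u=O(\varepsilon).\tag{A.5}$$

The field $u$ may depend on $x$ and $\xi$. The Lipschitz constant of $\nabla V$ may depend on $\varepsilon$.

*Proof.* For $m=0$, take $V=|x|^2/2$ and $u=0$. Now let $V$ satisfy the statement for $m-1$. For $x\in\Omega$ write
$$p=p(x),\qquad\nu=x-p,\qquad s=|\nu|,\qquad v=\Pi_p\nabla V(p).$$
On $\Omega$ define
$$\tilde V(x)=V(p)+\tfrac12b(x,s)s^2,\qquad\tilde F(x)=v+b(x,s)\nu.$$

*Step 1: the gradient at $p$.* Let $\xi'\in I_{m-1}(p)$. In (A.5) at $p$, the vectors $\xi'$ and $u(p)$ are tangent, and the remainder is $O(\varepsilon\delta(x))$. Since $\operatorname{dist}(p,S^{j-1})\ge\delta(x)/2$, property (L) absorbs the tangential part of this remainder into a tangent field. Hence, for some tangent field $u'$,
$$v=\xi'+u'(p),\qquad\operatorname{Lip}u'=O(\varepsilon),\qquad\Pi_p^\perp\nabla V(p)=O(\varepsilon\delta(x)).\tag{A.6}$$
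Such a $\xi'$ exists by Lemma A.1. If $p$ is regular, (A.2) and the definition of $I_0$ give
$$\|\mathrm{II}_p(v,\cdot)\|=O(\varepsilon).\tag{A.7}$$

*Step 2: $\tilde F$ has the required form.* Let $\xi\in I_m(x)$, and choose $\xi'\in I_{m-1}(p)$ by (A.4). Then (A.6) gives
$$\tilde F(x)=\xi+u'(p)+O(\varepsilon\delta'(x))=\xi+u'(x)+O(\varepsilon\delta'(x)).\tag{A.8}$$

*Step 3: $\tilde V$ is close to $V$.* Let $z=p+\tau\nu$ with $0<\tau\le1$. Choose $\xi\in I_m(z)$, and $\xi'\in I_{m-1}(p)$ associated with it by (A.4). Apply the induction hypothesis at $z$, with tangent field $u$. Since $\xi'+u(p)$ is orthogonal to $\nu$,
$$\langle\nabla V(z),\nu\rangle=\tau\,b(z,\tau s)s^2+O(\varepsilon\delta(x)s).$$
The formula for $b$ shows that $|b(z,\tau s)-b(x,s)|\le C(1+|\log\tau|)/\log|x|$. Integrating in $\tau$ yields, for large $x$,
$$\tilde V(x)-V(x)=O(\varepsilon\delta(x)^2).\tag{A.9}$$

*Step 4: $\tilde F$ is Lipschitz and close to $\nabla\tilde V$.* Both $\tilde V$ and $\tilde F$ are locally Lipschitz. At almost every $x$, the derivative of $p$ is $(I-A_\nu)^{-1}\Pi_p$. Here $A_\nu$ is the shape operator, defined on $T_p$ by $\langle A_\nu\cdot,\cdot\rangle=\langle\nu,\mathrm{II}_p(\cdot,\cdot)\rangle$, and $\|A_\nu\|\le1/2$. By (A.7),
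$$\nabla(V\circ p)=v+(I-A_\nu)^{-1}A_\nu v=v+O(\varepsilon s).$$
Also $\nabla(s^2/2)=\nu$, and the gradient of $x\mapsto b(x,s(x))$ has norm at most $C/(s\log|x|)$. Therefore, for large $x$,
$$\nabla\tilde V-\tilde F=O(\varepsilon\delta')\quad\text{almost everywhere in }\Omega.\tag{A.10}$$

The derivative of $\Pi$ along $\Sigma$ at $p$, applied to the vector $\nabla V(p)$, has norm at most
$$\|\mathrm{II}_p(v,\cdot)\|+\|\mathrm{II}_p\|\,|\Pi_p^\perp\nabla V(p)|=O(\varepsilon).$$
Hence the derivative of $\tilde F$ is bounded by $C(1+\operatorname{Lip}\nabla V)$ almost everywhere. By (A.6), we also have $|\tilde F-\nabla V|\le C(1+\operatorname{Lip}\nabla V)\delta$.

*Step 5: gluing.* Let $\chi=\chi_0(\delta'/\delta)$, where $\chi_0:[0,1]\to[0,1]$ is Lipschitz, equals $1$ on $[0,\eta/4]$, and vanishes on $[\eta/2,1]$. Then $|\nabla\chi|\le C/\delta$, and $\delta\le4\delta'/\eta$ wherever $\chi<1$. Outside a large ball, put
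$$V^\sharp=V+\chi(\tilde V-V),\qquad F=\nabla V+\chi(\tilde F-\nabla V).$$
By Step 4, $F$ is locally Lipschitz, with derivative bounded by some $\Lambda\ge1$. By (A.9) and (A.10),
$$\nabla V^\sharp-F=\chi(\nabla\tilde V-\tilde F)+(\tilde V-V)\nabla\chi=O(\varepsilon\delta')\quad\text{almost everywhere}.\tag{A.11}$$

For $\xi\in I_m(x)$, the induction hypothesis and (A.8) give
$$F(x)=\xi+(1-\chi(x))u(x)+\chi(x)u'(x)+O(\varepsilon\delta'(x)).$$
With the number $\chi(x)$ held fixed, $(1-\chi(x))u+\chi(x)u'$ is a tangent field with Lipschitz constant $O(\varepsilon)$. So $F$ satisfies (A.5) at level $m$.

*Step 6: smoothing.* Outside a large ball, take a smooth Whitney partition of unity $(\omega_l)$ subordinate to balls $B(x_l,r_l)$, where $r_l=\varepsilon\delta'(x_l)/(10\Lambda)$. Since $\delta'$ is $2$-Lipschitz, the overlap is bounded by a dimensional constant, and $\|\nabla^q\omega_l\|\le Cr_l^{-q}$ for $q=1,2$. Set
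$$G_l(x)=V^\sharp(x_l)+\langle F(x_l),x-x_l\rangle,\qquad\hat V=\sum_l\omega_lG_l.$$
On $B(x_l,r_l)$ we have $F-F(x_l)=O(\varepsilon\delta')$. By (A.11), we also have $G_l-V^\sharp=O(\varepsilon\delta'r_l)$ there. Since the derivatives of the $\omega_l$ sum to zero,
$$\nabla\hat V=\sum_l\omega_lF(x_l)+\sum_l(G_l-V^\sharp)\nabla\omega_l=F+O(\varepsilon\delta'),$$
$$\|\nabla^2\hat V\|\le\sum_l\Big(2|\nabla\omega_l|\,|F(x_l)-F|+|G_l-V^\sharp|\,\|\nabla^2\omega_l\|\Big)\le C\Lambda.$$
Multiplying $\hat V$ by a smooth cutoff that vanishes on a large ball, and equals $1$ outside a larger one, completes the induction. ∎

### A.6. End of the proof

Let $V$ be given by Lemma A.3 for $m=M$. On $S$ we have $\delta_M(x)=|x|^{-N}$. We identify $\theta$ with $(\theta,0)$, and show that the restriction of $V$ to $\mathbb R^d$ has the required property.

Let $\theta$ be large and $|\Delta|\le|\theta|/2$. Choose $\xi\in I_{M+1}(\theta)$, and $\xi'\in I_M(\theta+\Delta)$ associated with it by (A.4). Apply (A.5) at $\theta+\Delta$, with tangent field $u$. This gives
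$$\nabla V(\theta+\Delta)=\zeta_0+b(\theta,|\Delta|)\Delta+O(\varepsilon|\Delta|)+O(\varepsilon|\theta|^{-N}),\qquad\zeta_0=\xi+u(\theta).\tag{A.12}$$
The vector $\zeta_0$ lies in $T_\theta\subset\mathbb R^d$. Since $u$ vanishes on $S^0$, we have $\zeta_0=\theta+O(\varepsilon|\theta|)$.

*Points of differentiability.* Suppose that $f_i$ is differentiable at $\theta$. In this paragraph we use only $\xi\in I_1(\theta)$. Apply (A.4) with $p=(\theta,\phi_i(\theta)e_i)$, and call the resulting vector $\xi''\in T_p$. By (A.3),
$$\xi''+u(p)=\zeta_0+b(\theta,\phi_i)\,\phi_ie_i+O(\varepsilon\phi_i).$$
The left side is tangent to the graph of the Lipschitz function $\phi_i$. Hence
$$\langle\zeta_0,\nabla\phi_i\rangle=\big(b(\theta,\phi_i)+O(\varepsilon)\big)\phi_i=\big(\beta_{\phi_i}(\theta)+O(\varepsilon)\big)\phi_i.$$
Now $f_i=\langle\theta\rangle^K\phi_i$ and $\langle\zeta_0,\nabla\log\langle\theta\rangle\rangle=1+O(\varepsilon)$. So, for $g=\nabla f_i(\theta)$,
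$$\langle\zeta_0,g\rangle=\big(\beta_{f_i}(\theta)+O(\varepsilon)\big)f_i(\theta).\tag{A.13}$$

*Clarke subgradients.* For general $\theta$, let $\theta_l\to\theta$ be points of differentiability with $\nabla f_i(\theta_l)\to g$. Since $\xi\in I_2(\theta)$, there are $\xi_l\in I_1(\theta_l)$ with $\limsup|\xi_l-\xi|\le\varepsilon|\theta|^{-N}$. Apply (A.13) to $\xi_l+u(\theta_l)$ and pass to the limit, using (A.3). We obtain (A.13) for $g$, and by convexity for every $g\in\partial f_i(\theta)$.

*Generalized gradients.* Let $f_i$ be one of the original functions, and let $Z$ be the manifold of its partition (G) that contains $\theta$. Then $\psi_Z(\theta)=1$. Moreover $\partial\psi_Z(\theta)$ contains $\langle\theta\rangle^{K_0}\nu$ for every unit vector $\nu$ normal to $Z$. By (A.13) for $\psi_Z$,
$$\langle\zeta_0,\nu\rangle=O(\varepsilon\langle\theta\rangle^{-K_0}).$$
An element of $D_i(\theta)$ differs from an element of $\partial f_i(\theta)$ by a normal vector of length at most $2\langle\theta\rangle^{K_0}f_i(\theta)$. Thus (A.13) holds for all $g\in D_i(\theta)$.

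Finally, project (A.12) onto $\mathbb R^d$, and let $\zeta$ be $\zeta_0$ plus the projected $O(\varepsilon|\theta|^{-N})$ term. By (A.3), this addition preserves (A.13). We have proved (3.1) and (3.2) with $C\varepsilon$ in place of $\varepsilon$. Since $C$ and $N$ do not depend on $\varepsilon$, the theorem follows. ∎
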